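# Optimal Gaussian Proposals for Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Metropolis–Hastings samplers draw their candidates from a Gaussian whose mean and covariance depend on the current state. We determine how efficient such a sampler can be when the dimension $d$ is large. On smooth non-Gaussian targets, including dependent ones, no smooth local drift and no smooth, well-conditioned, position-dependent preconditioner gives an expected squared jump per coordinate of order larger than $d^{-1/5}$. For a product target with marginal density $e^{-\phi}$ we find the exact asymptotic optimum,
$$c_*\{d\operatorname{Var}\phi^{(5)}\}^{-1/5},\qquad c_*\approx3.36.$$
An explicit Gaussian invariant sampler matches this bound. The same sampler reaches order $d^{-1/7}$ on products of quartic potentials.

## 1 Introduction

A Metropolis–Hastings (MH) sampler for a density $\pi=e^{-V}$ on $\mathbb R^d$ is specified by a proposal $q(y|x)$, whose moves are accepted with probability
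$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}\Big\}.$$
The usual choice is Gaussian,
$$q(y|x)=\mathcal N(y\,|\,m(x),S_x).\tag{1}$$
Random walk Metropolis (RWM), the Metropolis adjusted Langevin algorithm (MALA) and manifold MALA (Girolami and Calderhead, 2011) differ only in $m$ and $S$. With $X\sim\pi$ and $Y\sim q(\cdot|X)$, the acceptance rate and the expected squared jump per coordinate are
$$\bar\alpha=\mathrm E\,\alpha(X,Y),\qquad J=\frac1d\,\mathrm E\big[\alpha(X,Y)|Y-X|^2\big].$$
A small $J$ forces a large asymptotic variance $\sigma_F^2$ for ergodic averages of linear functions $F$.

On product targets, $J$ has order $d^{-1}$ for RWM (Roberts et al., 1997) and $d^{-1/3}$ for MALA (Roberts and Rosenthal, 1998). To our knowledge, the best order obtained so far with a Langevin-type Gaussian proposal is $d^{-1/5}$, by the fast MALA (fMALA) of Durmus et al. (2017). Titsias et al. (2025) emphasized a property that all three samplers lack.

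**Definition 1** (Titsias et al., 2025). A sampler is *Gaussian invariant* if, when applied to a Gaussian target, its proposal is reversible, so that no move is rejected.

Their sampler GI-MALA uses
$$q(y|x)=\mathcal N\big(y\,|\,x-\gamma A_x\nabla V(x),\,(2\gamma-\gamma^2)A_x\big),\tag{2}$$
and can produce independent draws from a Gaussian target. Their scaling analysis describes how this advantage fades as the target becomes less Gaussian. It treats a constant preconditioner, and the choice of $A_x$ for generic targets is left to future work. Two questions follow.

(a) If $m$ and $S$ are designed with full knowledge of $\pi$, how large can $J$ be?

(b) Which departures from Gaussianity can a Gaussian proposal absorb?

We answer these questions for smooth, local, well-conditioned proposals. The mean and the dense covariance matrix may depend on all coordinates, on $d$ and on the whole target. The best order is $d^{-1/5}$. On product targets the third and fourth derivatives of $V$ can be absorbed, and the best constant is determined by the variance of the fifth.

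Earlier optimal design results concern narrower families, such as the first order locally-balanced proposals of Vogrinc et al. (2023). Lower bounds are known for particular algorithms (Chewi et al., 2021). Brown and Jones (2022) bound convergence rates for an arbitrary mean and a fixed covariance. Proposals that are nonlinear in the noise behave differently: they can achieve arbitrarily small exponents on product targets (Dobson et al., 2026). Our results show that, for smooth local samplers on the targets of Theorem 1, such gains require leaving the family (1).

### 1.1 Outline

Section 2 introduces the optimal sampler and Section 3 specializes it to latent Gaussian models. Section 4 states the theorems, and Section 5 concludes with a discussion. Proofs are in the appendix.

## 2 A higher order Gaussian invariant sampler

We first explain why the fifth derivative appears. The function $\ell(x,y)=\log\{\pi(x)q(y|x)\}$ is quadratic in $y$. If the proposal is reversible, then $\ell$ is symmetric and hence also quadratic in $x$. This is the classical structure of densities with normal conditionals (Arnold et al., 1999). Such a function is quartic along the diagonal, so fifth derivatives obstruct reversibility. Our upper bounds on $J$ come from a high-dimensional version of this observation that remains valid when very few moves are accepted.

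To cancel all errors of lower order, fix a step size $h>0$, write $H=\nabla^2V(x)$, and set
$$B=\frac h2I+\frac{h^2}{24}H+\frac{h^3}{72}H^2,\qquad W=\Delta H-\nabla^3V[\nabla V].$$
Square brackets denote contraction of indices. We use (1) with
$$m(x)=x-B\nabla V+\nabla\!\cdot B,\qquad S_x=2B-BHB+\frac{h^3}{24}W,\tag{3}$$
where $(\nabla\!\cdot B)_i=\sum_j\partial_jB_{ij}$. Any eigenvalue of $S_x$ below $h/2$ is raised to $h/2$.

We call this sampler GI-fMALA. It agrees with fMALA up to terms of order $h^3$, and its drift has the divergence form of Xifara et al. (2014). Without the terms $\nabla\!\cdot B$ and $W$, it is (2) with $A_x=H^{-1}$ and with $\gamma$ replaced by the matrix $BH$.

**Proposition 1.** *GI-fMALA accepts every move on every target $\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq hI$.*

## 3 Application to latent Gaussian models

Consider
$$\pi(x)\propto\exp\Big\{\sum_ig_i(x_i)\Big\}\,\mathcal N(x|0,\Sigma_0).\tag{4}$$
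Here $H=\Sigma_0^{-1}-\operatorname{diag}(g_i'')$, and the higher derivative tensors are diagonal. With $\tau_i=-g_i'''(x_i)$,
$$(\nabla\!\cdot B)_i=\frac{h^2}{24}\tau_i+\frac{h^3}{72}\big\{(H\tau)_i+H_{ii}\tau_i\big\},\qquad W=-\operatorname{diag}\big(g_i^{(4)}+\tau_i\,\partial_iV\big).$$
If $\Sigma_0^{-1}$ is banded, so is $S_x$, and an iteration costs $O(d)$ whenever the eigenvalue safeguard is inactive. A dense prior precision requires a dense factorization at each iteration.

## 4 Theory

For a tensor $T$, let $|T|$ be its Euclidean norm. A *flattening* of $T$ is a matrix obtained by splitting its indices into two nonempty groups. We write $\|T\|_{\rm op}$ for the largest operator norm of a flattening, with $\|T\|_{\rm op}=|T|$ for scalars and vectors. We write $\|T\|_{\rm sum}$ for the largest sum of absolute entries with one index held fixed. For tensors of order at least two, Schur's test gives $\|T\|_{\rm op}\le\|T\|_{\rm sum}$.

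We consider sequences of targets and proposals indexed by $d$. The constants $L$ and $L_k$ below do not depend on $d$ or $x$.

**Assumption A1.** $\|\nabla^kV\|_{\rm op}\le L_k$ for all $k\ge2$, and $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi F\le L\,\mathrm E_\pi|\nabla F|^2$.

**Assumption A2** (non-Gaussianity). $\liminf_d\,d^{-1}\sum_i\mathrm E_\pi(\partial_i^3V)^2>0$.

**Assumption A3.** For some $h=h_d\in(0,1]$,
$$q(y|x)=\mathcal N\big(y\,|\,x+\sqrt h\,b(x),\,hA_x\big),$$
where $L^{-1}I\preceq A_x\preceq LI$, $\ \mathrm E_\pi|b|^2\le Ld$, and $\|\nabla^kb\|_{\rm op}+\|\nabla^kA\|_{\rm op}\le L_k$ for all $k\ge1$.

We call a sequence of proposals *regular* if it satisfies A3 after $q(\cdot|x)$ is changed on a set of $\pi$-probability $O(1/d)$. The drift may be as large as the noise, and no relation between $(b,A)$ and $V$ is imposed.

Under A1, the samplers RWM, MALA and GI-MALA with $\gamma\le1$ are regular for any well-conditioned constant preconditioner. On strongly log-concave products satisfying A1, the Hessian-preconditioned versions and fMALA are regular when $h\le(\log d)^{-2}$. This follows from the truncation at the end of Appendix A.4.

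### 4.1 A limit for all regular Gaussian proposals

**Theorem 1.** *Under A1 and A2, every regular sequence of proposals satisfies*
$$\bar\alpha=O\big((dh^5)^{-1/4}\big),\qquad J=O(d^{-1/5}).$$
*Consequently, for some $c>0$ and all large $d$, the asymptotic variances of the coordinate averages satisfy $d^{-1}\sum_i\sigma^2_{x_i}\ge c\,d^{1/5}$.*

### 4.2 Scaling of GI-fMALA

**Theorem 2.** *Consider GI-fMALA.*

*(i) Suppose $\|\nabla^kV\|_{\rm sum}\le L_k$ for all $k\ge2$, and let $h=\lambda d^{-1/5}$. Then the proposals are regular and $\limsup_d(1-\bar\alpha)\le C\lambda^{5/2}$, with $C$ independent of $\lambda$. For small $\lambda$, $\liminf_d d^{1/5}J>0$.*

*(ii) Suppose $\pi$ is a product of $d/p$ copies of a density $e^{-\phi}$ on $\mathbb R^p$ that has all moments, and that all derivatives of $\phi$ grow at most polynomially. Let $\kappa_\phi=p^{-1}\mathrm E|\nabla^5\phi|^2$ and $h=\lambda d^{-1/5}$. Then*
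$$\bar\alpha\to2\Phi\Big(-\sqrt{\kappa_\phi\lambda^5/17280}\Big),\qquad d^{1/5}J\to2\lambda\,\Phi\Big(-\sqrt{\kappa_\phi\lambda^5/17280}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

*(iii) If $\phi$ in (ii) is a polynomial of degree four, then $1-\bar\alpha\le C\sqrt{dh^7}$. Hence $J$ has order $d^{-1/7}$ when $h$ is a small multiple of $d^{-1/7}$.*

Quartic potentials have unbounded Hessians, so part (iii) also shows that A1 cannot simply be dropped from Theorem 1.

As an example, take (4) with a logistic likelihood and with the eigenvalues of $\Sigma_0$ in a fixed compact subset of $(0,\infty)$. The target is strongly log-concave and satisfies A1. It satisfies A2 because $\mathrm E|X|^2=O(d)$, the marginal densities are uniformly bounded, and $g_i'''$ vanishes only at zero. If $\Sigma_0^{-1}$ also has bounded absolute row sums, the two theorems show that the optimal order of $J$ is exactly $d^{-1/5}$.

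### 4.3 Optimal scaling

Define
$$c_*=\max_{\lambda>0}\,2\lambda\,\Phi\big(-\sqrt{\lambda^5/17280}\big)\approx3.36 .$$
The maximizer is $\lambda_*\approx4.78$. The corresponding acceptance rate is $0.704$, as for fMALA.

**Theorem 3.** *Let $\pi(x)=\prod_ie^{-\phi(x_i)}$ be non-Gaussian and satisfy A1. Then $\kappa=\operatorname{Var}\phi^{(5)}(X_1)$ is positive, and*
$$\sup_{\text{regular proposals}}\ \limsup_{d\to\infty}\ d^{1/5}J\;=\;c_*\,\kappa^{-1/5}.$$
*If $\mathrm E\phi^{(5)}(X_1)=0$, in particular if $\phi$ is even, GI-fMALA with $h=\lambda_*(\kappa d)^{-1/5}$ attains the supremum. In general, GI-fMALA with a constant block diagonal preconditioner comes arbitrarily close.*

Titsias et al. (2025) study perturbations of the form $\phi(x)=x^2/2+\epsilon u(x)+\text{const}$. When such a target satisfies A1, the optimum is $c_*\{\epsilon^2d\operatorname{Var}u^{(5)}\}^{-1/5}$. Its constant diverges as $\epsilon\to0$. The constant of fMALA, which is not Gaussian invariant, stays bounded.

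## 5 Discussion

Within the regular class, no choice of drift or preconditioner improves on the exponent $1/5$. On product targets, none improves on the constant of Theorem 3. This includes proposals fitted in advance to the target.

The results have limits. They concern efficiency per iteration at stationarity, and a lower bound on $J$ is not an upper bound on mixing time. Assumption A3 excludes rough coefficients, degenerate covariances and non-local means. Some restriction is needed: on a symmetric target, a proposal concentrated near $-x$ has $J$ of order one while exploring almost nothing. We do not know whether $d^{-1/7}$ is optimal for quartic potentials.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Here $H=\Sigma^{-1}$ is constant, so $\nabla\!\cdot B=0$ and $W=0$. The matrix $\Gamma=BH$ has eigenvalues in $(0,5/9]$. Hence $S_x=B(2I-\Gamma)\succeq\frac h2I$ and the safeguard is inactive. The proposal is $\mathcal N(x-\Gamma(x-\mu),(2\Gamma-\Gamma^2)\Sigma)$. In an eigenbasis of $\Sigma$ it is a product of scalar autoregressions, each reversible for the corresponding marginal. ∎

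### A.2 Preliminary results

In this subsection A1 holds, $d$ is large, and $c,C$ denote positive constants independent of $d$. Write $\|T\|_2=(\mathrm E|T|^2)^{1/2}$ and
$$R(x,y)=\ell(y,x)-\ell(x,y).$$
The measure $\nu$ of accepted moves has density $\min\{e^{\ell(x,y)},e^{\ell(y,x)}\}$ and mass $\bar\alpha$. It is symmetric and is dominated by the law of $(X,Y)$. We use both facts repeatedly.

We may assume that A3 holds everywhere. Indeed, the modification changes $\nu$ only on a set $E$ of pairs whose mass is $O(1/d)$ under both versions. The marginals of $\nu$ are at most $\pi$, and $|X-\mathrm EX|$ has mean $O(\sqrt d)$ and variance $O(1)$. Thus $\int_E|y-x|^2d\nu\le C(d\,\nu(E)+1)$, and both $\bar\alpha$ and $J$ change by $O(1/d)$.

We have $|T|\le\sqrt d\,\|T\|_{\rm op}$. If $S\circ T$ is a contraction over at least one index, then
$$|S\circ T|\le\|S\|_{\rm op}|T|,\qquad\|S\circ T\|_{\rm op}\le\|S\|_{\rm op}\|T\|_{\rm op}.\tag{5}$$
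The first bound requires that $S$ keep a free index, and the second that both tensors do. To see the second, note that in any flattening of $S\circ T$ one tensor has a free row index and the other a free column index. The flattening is then a product of flattenings of the two tensors, each tensored with an identity matrix. In particular, all derivatives of $G=A^{-1}$ are bounded in $\|\cdot\|_{\rm op}$.

For a density $e^{-U}$ equal to $\pi$ or to a standard Gaussian, two integrations by parts give, for vector fields $v$,
$$\mathrm E(\nabla U\cdot v-\nabla\!\cdot v)^2=\mathrm E\big[\operatorname{tr}\{(\nabla v)^2\}+v^\top\nabla^2U\,v\big].\tag{6}$$
All functions used below have polynomially growing derivatives, and the Poincaré inequality gives exponential tails, so there are no boundary terms.

**Lemma 1.** *For such a density with $\nabla^2U\preceq r^{-2}I$, and a tensor field $F$,*
$$\max_{j\le K}r^j\|\nabla^jF\|_2\le C_K\big(\|F\|_2+r^K\|\nabla^KF\|_2\big).$$

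*Proof.* Put $a_j=r^j\|\nabla^jF\|_2$ and $M=\max_{j\le K}a_j$. Integration by parts, Cauchy–Schwarz and (6) give
$$a_j^2\le a_{j-1}(a_{j+1}+a_j)\le2a_{j-1}M,\qquad1\le j<K.$$
If $M=a_j$ with $j<K$, iterating downwards gives $a_0\ge c_KM$. ∎

The next lemma is a Liouville property: a bounded function that is nearly affine along typical coordinate lines is nearly constant along them. A *uniform $i$* is an index drawn uniformly and independently of $X$.

**Lemma 2.** *Let $F_1,\dots,F_d$ be tensor fields with $\|F_i\|_{\rm op}+\|\partial_i^2F_i\|_{\rm op}\le C$ everywhere. If $\|\partial_i^2F_i(X)\|_{\rm op}\to0$ in probability for a uniform $i$, then so does $\|\partial_iF_i(X)\|_{\rm op}$.*

*Proof.* Fix $s$. Since $\mathrm E(\partial_iV)^2=\mathrm E\,\partial_i^2V\le L_2$, the variables $V(X+se_i)-V(X)$ are tight. For any sets $E_i$, a change of variables gives
$$\mathrm P(X+se_i\in E_i)\le e^M\,\mathrm P(X\in E_i)+\mathrm P\{V(X+se_i)-V(X)>M\}.$$
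Hence $\|\partial_i^2F_i(X+se_i)\|_{\rm op}\to0$ in probability. By Taylor's formula, for each $T>0$,
$$\|\partial_iF_i(X)\|_{\rm op}\le\frac{2C}T+\int_0^T\|\partial_i^2F_i(X+se_i)\|_{\rm op}\,ds.$$
Use bounded convergence, and then let $T\to\infty$. ∎

Let $D=\nabla_x+\nabla_y$ and $\eta(x,y)=(y-x)/\sqrt h-b(x)$. Given $X$, the vector $\eta$ has law $\mathcal N(0,A_X)$.

**Lemma 3.** *Let $P$ be $\nabla_x^2\ell$, or a tensor obtained from it by a bounded number of applications of $\nabla_x$, $\nabla_y$ and $D$.*

*(a) We can write $P=P_0(x)+P_1(x)[\eta]+P_2(x)[\eta\eta^\top-A_x]$, with $P_2$ symmetric in the contracted indices and $\|\nabla^jP_k\|_{\rm op}\le C_jh^{k/2-1}$ for all $j\ge0$. In particular, $|P|\le Ch^{-1}(\sqrt d+|\eta|^2)$ everywhere.*

*(b) For $p=\log d$, $\ (\mathrm E\|P\|_{\rm op}^p)^{1/p}\le C(h^{-1}+\log d)$.*

*(c) If $\mathrm P(|P|\le s)\ge\delta$, then $\|P\|_2\le C\{s+\delta^{-1/2}(h^{-1}+\log d)\}$.*

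*Proof.* (a) Direct differentiation gives
$$\nabla_x\ell=-\nabla V+(h^{-1/2}I+\nabla b)^\top G\eta-\tfrac12\nabla G[\eta\eta^\top-A].$$
The operators act on the coefficients $(P_0,P_1,P_2)$ as follows:
$$\begin{aligned}\nabla_y&:\quad h^{-1/2}(P_1,\,2P_2,\,0),\\ D&:\quad\big(\nabla P_0-P_1[\nabla b]-P_2[\nabla A],\ \nabla P_1-2P_2[\nabla b],\ \nabla P_2\big).\end{aligned}\tag{7}$$
Since $\nabla_x=D-\nabla_y$, the bounds follow by induction and (5).

(b) We iterate the noncommutative Khintchine inequality, as in Haagerup and Pisier (1993). For matrices $M_a$ with at most $N$ rows and columns, a standard Gaussian $\xi$, and $p\ge2$, it states (see van Handel, 2017) that
$$\Big(\mathrm E\Big\|\sum_a\xi_aM_a\Big\|_{\rm op}^p\Big)^{1/p}\le CN^{1/p}\sqrt p\,\max\Big\{\Big\|\sum_aM_aM_a^\top\Big\|_{\rm op},\Big\|\sum_aM_a^\top M_a\Big\|_{\rm op}\Big\}^{1/2}.$$
Applied to each flattening of $T[\xi]$, it gives $(\mathrm E\|T[\xi]\|_{\rm op}^p)^{1/p}\le C\sqrt p\,\|T\|_{\rm op}$ for $p=\log d$. This handles the linear term. For the quadratic term, let $\xi'$ be an independent copy of $\xi$ and write
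$$T[\xi\xi^\top-I]=\mathrm E\big(T[\xi+\xi',\xi-\xi']\,\big|\,\xi\big).$$
The vectors $\xi\pm\xi'$ are independent, so we use Jensen's inequality and apply the bound twice.

(c) Let $n(X)^2=\mathrm E(|P|^2|X)$. By orthogonality of Hermite polynomials, $n$ is comparable to $\tilde n=|P_0|+|P_1|+|P_2|$, which is $C/h$-Lipschitz by (a). The Gaussian Poincaré inequality with (b), and the Poincaré inequality for $\pi$, give
$$\mathrm E(|P|-n)^2\le2\,\mathrm E\operatorname{Var}(|P|\mid X)\le C(h^{-1}+\log d)^2,\qquad\mathrm E(\tilde n-\|\tilde n\|_2)^2\le Ch^{-2}.$$
By Chebyshev's inequality, the event $\{|P|\le s\}$ contains a point at which both deviations are at most $C\delta^{-1/2}(h^{-1}+\log d)$. This bounds $\|\tilde n\|_2$ and hence $\|P\|_2$. ∎

We next control $R$ as a function of $y$. This involves the reverse move, to which the probability bounds of Lemma 3 apply only under $\nu$. Suppose $dh^5\ge c$ and put $t=\min\{h,d^{-1/20}\}$. Write
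$$Y=Z+\sqrt t\,A_X^{1/2}\zeta,\qquad F(\zeta)=R\big(X,Z+\sqrt t\,A_X^{1/2}\zeta\big),$$
where $Z|X\sim\mathcal N(X+\sqrt h\,b(X),(h-t)A_X)$ and $\zeta$ is an independent standard Gaussian. We extend $\nu$ by weighting the law of $(X,Z,\zeta)$ by $\alpha$. Let $\mathrm E_\zeta$ and $\|\cdot\|_\zeta$ be the expectation and the $L^2$ norm given $(X,Z)$, and put $s=\|\nabla F\|_\zeta$.

**Lemma 4.** *There is a set of good values of $(X,Z)$, whose complement has $\nu$-measure at most $2d^{-3}$, on which, for $2\le j\le7$,*
$$\mathrm E_\zeta\|\nabla^jF\|_{\rm op}^2\le Ct^{j-2},\qquad\|\nabla^jF\|_\zeta\le C(1+s),\qquad\mathrm E_\zeta e^{-|F|}\le C/s.$$

*Proof.* Since $\ell$ is quadratic in its second argument,
$$\nabla_y^jR(x,y)=(\nabla_x^j\ell)(y,x),\qquad j\ge3.\tag{8}$$
For $j=2$ there is an additional term $G_x/h$. Take $K=250$. Let $\Omega$ be the event that $|\eta(Y,X)|\le d$ and $\|\nabla_y^jR\|_{\rm op}\le C/t$ for $2\le j<K$. Since $h^{-1}+\log d\le C/t$, Lemma 3(b), Markov's inequality and the symmetry of $\nu$ give $\nu(\Omega^c)\le d^{-3}$ for large $C$. Call $(X,Z)$ good if $\mathrm P(\Omega|X,Z)\ge d^{-3}$. The remaining values have $\nu$-measure at most $2d^{-3}$.

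Fix a good value, and let $r(\zeta)$ be the distance from $\zeta$ to the corresponding section of $\Omega$. By Gaussian concentration, every fixed $L^p$ norm of $r$ is $O(\sqrt{\log d})$. Moving $\zeta$ by a distance $r$ changes $\eta(Y,X)$ by at most $Cr$. Hence Lemma 3(a) gives
$$|\nabla^KF|\le Ct^{K/2}d^3(1+r)^2.$$
Taylor expansion around a nearest point of the section now yields, for $2\le j\le7$,
$$\|\nabla^jF\|_{\rm op}\le C\sum_{k=j}^{K-1}t^{k/2-1}r^{k-j}+Ct^{K/2}d^3(1+r)^{K-j+2}\le Ct^{j/2-1}(1+t^{1/4}r)^K,$$
because $d^3t^{(K-j+2)/4}\le1$. This proves the first bound. Also $\|\nabla^KF\|_\zeta\le C$, so Lemma 1 applied to $\nabla F$ proves the second.

For the third we may assume that $s$ is large. The first bound gives $\operatorname{Var}_\zeta|\nabla F|\le C$, so $\mathrm P_\zeta(|\nabla F|<s/2)\le C/s^2$. Let $\chi(u)=\int_0^ue^{-|v|}dv$, so that $|\chi|\le1$. Integration by parts and (6) give
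$$\mathrm E_\zeta\big[e^{-|F|}|\nabla F|^2\big]=\mathrm E_\zeta\big[\chi(F)(\zeta\cdot\nabla F-\Delta F)\big]\le C(1+s).$$
Splitting according to whether $|\nabla F|<s/2$ completes the proof. ∎

**Proposition 2.** *If $dh^5\ge c$ and $\bar\alpha\ge1/d$, then $\|\nabla_x^k\ell\|_2\le Ct^{-k/2}\bar\alpha^{-3/2}$ for $k=3,4,5$.*

*Proof.* By symmetry $\nu(R\le0)\ge\bar\alpha/2$, and on this event $\alpha=e^{-|F|}$. Remove three subsets from it, with $C_1$ and then $C_2$ chosen large:

- The values that are not good. They have $\nu$-measure at most $\bar\alpha/8$.
- The good values with $s>C_1/\bar\alpha$. They account for at most $\bar\alpha/8$, by the third bound of Lemma 4.
- The remaining points with $|\nabla^kF|>C_2\bar\alpha^{-3/2}$. They account for at most $\bar\alpha/8$, by the second bound and Chebyshev's inequality.

Thus $|\nabla_y^kR|\le Ct^{-k/2}\bar\alpha^{-3/2}$ on a set of $\nu$-measure at least $\bar\alpha/8$. By (8) and symmetry, $|\nabla_x^k\ell(X,Y)|$ obeys the same bound with probability at least $\bar\alpha/8$. Apply Lemma 3(c). ∎

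Finally we relate $\ell$ to the target. With $\delta=b(x+v)-b(x)$, and up to an additive constant,
$$\mathrm E[\ell(x+v,Y+v)|X=x]=-V(x+v)+\tfrac12\log\det G_{x+v}-\tfrac12\operatorname{tr}(A_xG_{x+v})-\tfrac12\delta^\top G_{x+v}\delta.$$
Differentiate five times at $v=0$. The two terms containing $\nabla^5G$ cancel, leaving
$$-\mathrm E[D^5\ell\,|X]=\nabla^5V+\mathcal E.\tag{9}$$
In a direction $v$, the symmetric tensor $\mathcal E$ is a fixed linear combination of the terms
$$\operatorname{tr}\big(A\,\partial_v^{k_1}G\cdots A\,\partial_v^{k_n}G\big),\qquad n\ge2,\quad k_a\ge1,\quad\textstyle\sum_ak_a=5,\tag{10}$$
$$(\partial_v^jb)^\top\,\partial_v^kG\;\partial_v^lb,\qquad j,l\ge1,\quad j+k+l=5.\tag{11}$$

### A.3 Proof of Theorem 1

Suppose that $\bar\alpha\,(dh^5)^{1/4}\to\infty$ along a subsequence. Then Proposition 2 applies. Since $t^{5/2}\sqrt d\ge(dh^5)^{3/8}$, we have $t^{-5/2}\bar\alpha^{-3/2}=o(\sqrt d)$. By (7), each derivative in $y$ costs at most a factor $Ch^{-1/2}$ in $L^2$. Therefore
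$$\|\nabla_x^k\nabla_y^j\ell\|_2=o\big(h^{(5-k-j)/2}\sqrt d\big),\qquad3\le k\le5,\quad j\le2.\tag{12}$$
As $\nabla_y^3\ell=0$, it follows that $\|D^5\ell\|_2=o(\sqrt d)$. We show that the diagonal entries of $\mathcal E$ are also negligible. All limits below are in probability, for a uniform $i$.

*The preconditioner.* Since $\nabla_y^2\ell=-G/h$, (12) gives $\|\nabla^3G\|_2=o(h\sqrt d)$ and $\|\nabla^4G\|_2=o(\sqrt d)$. Apply Lemma 2 first to $F_i=\nabla G$ and then to $F_i=G$. We obtain
$$\|\partial_i\nabla^jG\|_{\rm op}\to0,\qquad j=0,1,2.\tag{13}$$
This deduction uses only $\|\nabla^3G\|_2=o(\sqrt d)$.

By (5), $|\partial_i^kG|\le C$ for $k\ge1$. Consider a term (10) with $v=e_i$. If some $k_a\ge3$, it is bounded by $C|\partial_i^{k_a}G|\to0$. Otherwise it has at least three differentiated factors. Bounding two of them in Euclidean norm and the others in operator norm shows, by (13), that it tends to zero.

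*The drift.* From $h\nabla_y\ell=G_x(x+\sqrt h\,b(x)-y)$ we get
$$h\,\mathrm E[\partial_{x_i}^4\nabla_y\ell\,|X]=4(\partial_i^3G)e_i+\sqrt h\sum_{j=1}^4\binom4j\,\partial_i^{4-j}G\;\partial_i^jb.$$
The left side and the first term on the right are $o(h)$ in probability. With (13), this gives $|\partial_i^4b|\to0$. Lemma 2 with $F_i=\partial_i^2b$ then gives $|\partial_i^3b|\to0$. Every term (11) has $k\ge1$ or $\max(j,l)\ge3$, so it tends to zero for $v=e_i$.

*Conclusion.* By (9), $\partial_i^5V\to0$. Lemma 2, applied to $\partial_i^3V$ and then to $\partial_i^2V$, gives $\partial_i^3V\to0$. Since $\partial_i^3V$ is bounded, this contradicts A2 and proves the bound on $\bar\alpha$.

The Poincaré inequalities give $\mathrm E(|b|+|\eta|-C\sqrt d)_+^2\le C$. Hence $J\le Ch(\bar\alpha+1/d)$, and
$$d^{1/5}J\le C\min\big\{(dh^5)^{1/5},\,(dh^5)^{-1/20}\big\}.\tag{14}$$

Let $v_i=\operatorname{Var}X_i$ and $J_i=\mathrm E[\alpha\,(Y_i-X_i)^2]$. Jensen's inequality for the spectral measure of a reversible chain gives $\sigma_{x_i}^2\ge4v_i^2/J_i-v_i$. The Cramér–Rao and Poincaré inequalities give $L_2^{-1}\le v_i\le L$. Averaging over $i$ yields $d^{-1}\sum_i\sigma_{x_i}^2\ge4/(L_2^2J)-L$. ∎

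### A.4 Proof of Theorem 2

*Expansion of the log ratio.* Put $w=y-x$, $z=(x+y)/2$, $G=hS^{-1}$ and $\beta=S^{-1}(m-x)$. Up to a constant,
$$\ell(x,y)=-U(x)+\beta(x)\cdot w-\frac1{2h}G_x[w,w],\qquad U=V+\frac h2\beta^\top G^{-1}\beta-\frac12\log\det G.$$
Write $g=\nabla V$ and $\tau=\nabla\Delta V$. Using $\nabla\!\cdot H=\tau$ and $\nabla\!\cdot H^2=H\tau+\nabla^3V[H]$, we obtain from (3), with errors $O(h^3)$,
$$\begin{aligned}
G&=I+\frac h6H+\frac{h^2}{24}(H^2-W),\\
\beta&=-\frac g2+h\Big(\frac\tau{24}-\frac{Hg}8\Big)+h^2\Big(\frac{H\tau+Wg}{48}+\frac{\nabla^3V[H]}{72}-\frac{H^2g}{24}\Big),\\
U&=V+h\Big(\frac{|g|^2}8-\frac{\Delta V}{12}\Big)+h^2\Big(\frac{g^\top Hg-g\cdot\tau}{24}-\frac{\operatorname{tr}H^2}{72}+\frac{\Delta^2V}{48}\Big).
\end{aligned}$$
Differentiating the last line shows that, again with errors $O(h^3)$,
$$2\beta=-\nabla U+\frac{h^2}{48}\nabla\Delta^2V,\qquad G=I+\frac h6\nabla^2U-\frac{h^2}{36}\Delta H.$$
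Substitute these into
$$R=U(x)-U(y)-\{\beta(x)+\beta(y)\}\cdot w-\frac1{2h}(G_y-G_x)[w,w].$$
For $u(s)=U(x+sw)$, the Euler–Maclaurin identity reads
$$u(1)-u(0)-\frac{u'(0)+u'(1)}2+\frac{u''(1)-u''(0)}{12}=\frac1{24}\int_0^1s^2(1-s)^2u^{(5)}(s)\,ds.$$
Expanding symmetrically around $z$, with $w$ of order $\sqrt h$, gives $R=R_5+O(h^{7/2})$, where
$$R_5=-\frac1{720}\Big\{\nabla^5V(z)[w^{\otimes5}]-10h\,\nabla^3\Delta V(z)[w^{\otimes3}]+15h^2\,\nabla\Delta^2V(z)\cdot w\Big\}.\tag{15}$$
We specify the control of the remainder in each case.

*Parts (ii) and (iii).* Here $R$ is a sum of $d/p$ independent copies of the log ratio $\rho$ of one block. Let $x$ be that block and $\xi$ its standard Gaussian noise. For small $\delta>0$, the safeguard is inactive at both endpoints on $\{|x|+|\xi|\le h^{-\delta}\}$. On this event the remainders are bounded by the stated powers of $h$ times a polynomial in $|x|+|\xi|$. The complement has probability $O(h^N)$ for every $N$, and $h|\rho|$ is bounded by a polynomial everywhere. So $\rho=R_5+O(h^{7/2})$ in every $L^k$ with $k<\infty$, and hence
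$$\rho=-\frac{h^{5/2}}{720}\big\langle\nabla^5\phi(x),\mathrm{He}_5(\xi)\big\rangle+O(h^3),$$
where $\mathrm{He}_5$ is the fifth Hermite tensor. It follows that $\mathrm E\rho^2=h^5\{p\kappa_\phi/4320+o(1)\}$ and $\mathrm E|\rho|^3=O(h^{15/2})$.

We now use the symmetry argument of Vogrinc and Kendall (2021). Exchanging $x$ and $y$ gives
$$\mathrm E\rho=\mathrm E[\rho(1-e^\rho);\rho<0],\qquad\mathrm E\rho^2=\mathrm E[\rho^2(1+e^\rho);\rho<0].$$
Therefore $\mathrm E\rho=-\frac12\mathrm E\rho^2+O(\mathrm E|\rho|^3)$. By Lyapunov's theorem, $R$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=\kappa_\phi\lambda^5/4320$. Thus $\bar\alpha\to2\Phi(-\sigma/2)$. Since $|Y-X|^2/(hd)\to1$ in $L^1$, we have $J=h(\bar\alpha+o(1))$. This proves (ii).

For a quartic $\phi$, $R_5=0$, so $-\mathrm E\rho\le\mathrm E\rho^2=O(h^7)$. The laws of $(X,Y)$ and $(Y,X)$ have total variation distance $1-\bar\alpha$ and Kullback–Leibler divergence $-\mathrm ER$. Pinsker's inequality proves (iii).

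*Part (i).* The inequality $V(x-se_i)\le V(x)-s\,\partial_iV(x)+L_2s^2/2$ gives $\mathrm Ee^{s\partial_iV}\le e^{L_2s^2/2}$. Hence $|\nabla V(X)|_\infty\le\log d$ with probability $1-O(1/d)$. It follows that the symmetric event
$$\Omega=\{|\nabla V(z)|_\infty\le2\log d,\ \ |w|_\infty\le\sqrt h\log d\}$$
has probability tending to one.

The norm $\|\cdot\|_{\rm sum}$ is the maximum norm on vectors. It is submultiplicative under contractions and does not increase under partial traces, provided a free index remains. On $\Omega$, the safeguard is therefore inactive and the Neumann series for $G$ converges in this norm. The expansions of $G$, $\beta$, $\nabla U$ and their derivatives hold in this norm, with errors $h^3(\log d)^C$. For fixed $z$, this gives
$$|\nabla_w(R-R_5)|_\infty\le h^3(\log d)^C,\qquad\nabla_w^2\ell\preceq-\frac1{2h}I.$$
By summability and Jensen's inequality, $|\nabla_wR_5|^2\le C\sum_j(w_j^8+h^4)$. Thus $\mathrm E[|\nabla_wR|^2;\Omega]\le Cdh^4$.

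Given $z$ and $\Omega$, the law of $w$ is strongly log-concave on a centred cube. Its reflection has density $e^R$ relative to it. By the Bakry–Émery logarithmic Sobolev inequality (Bakry et al., 2014), the Kullback–Leibler divergence from the law to its reflection is at most $h\,\mathrm E(|\nabla_wR|^2\mid z,\Omega)$. Pinsker's inequality gives
$$1-\bar\alpha\le C\sqrt{dh^5}+o(1).$$
Also $|Y-X|^2/(hd)\to1$ in probability, so $J\ge h(\bar\alpha-o(1))$.

For regularity, replace each undifferentiated factor $\partial_iV$ in (3) by a smooth truncation at level $\log d$. This changes the proposal on a set of probability $O(1/d)$. Afterwards $b$, $A-I$ and all their derivatives are $O(\sqrt h\log d)$ in $\|\cdot\|_{\rm sum}$, so A3 holds. ∎

### A.5 Proof of Theorem 3

If $\kappa=0$, then $\phi$ is a polynomial with bounded second derivative, and $\pi$ is Gaussian. So $\kappa>0$. Assumption A2 holds because $\phi'''\not\equiv0$.

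**Attainment.** If $\mathrm E\phi^{(5)}=0$, apply Theorem 2(ii). Otherwise, group the coordinates in pairs. For $0<\varrho<1$ let
$$\Sigma=\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix},$$
and run GI-fMALA in the variables $\Sigma^{-1/2}(x_{2j-1},x_{2j})$. A leftover coordinate does not affect the limits. The transformed block has
$$\kappa_\phi=\mathrm E(\phi^{(5)})^2-\varrho^5(\mathrm E\phi^{(5)})^2.$$
In the original variables the proposal is regular, and $J=h(\bar\alpha+o(1))$ because $\operatorname{tr}\Sigma=2$. Optimize over $\lambda$ and let $\varrho\uparrow1$.

**Upper bound.** By (14) and $J\le Ch(\bar\alpha+1/d)$, it suffices to treat subsequences with $h\asymp d^{-1/5}$ and $\bar\alpha\ge c$. Then $t=h$, so $\mathrm E_\zeta$ is expectation given $X$. Proposition 2 gives
$$\|\nabla_x^k\ell\|_2+\|\nabla^kG\|_2\le Ch^{-k/2},\qquad k=3,4,5.\tag{16}$$
In particular, (13) holds. We write $O_\nu$ and $o_\nu$ for orders in $\nu$-measure.

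*Step 1: the drift is negligible.* We have $b(X)\cdot(Y-X)/\sqrt h=|b(X)|^2+O_\nu(\sqrt d)$. By symmetry the same holds with $X$ and $Y$ exchanged. Adding the two relations gives
$$|b(X)|^2+|b(Y)|^2\le L_1|Y-X|^2/\sqrt h+O_\nu(\sqrt d)=O_\nu(\sqrt h\,d).$$
Since $\bar\alpha\ge c$ and $\operatorname{Var}|b|\le C$, we conclude that $\|b\|_2\le Ch^{1/4}\sqrt d$. Lemma 1 with $r=h^{1/10}$ and $K=3$ now gives
$$\|\nabla^jb\|_2=o(\sqrt d),\qquad j=0,1,2.\tag{17}$$

Let $\Theta$ be the part of $\mathcal E$ formed by the terms (10) with all $k_a\le2$. Every other term of $\mathcal E$ contains one of $\nabla^3G$, $\nabla^4G$, $\nabla b$ or $\nabla^2b$. By (5), (16) and (17), $\|\mathcal E-\Theta\|_2=o(\sqrt d)$. Also by (5),
$$\|\Theta\|_{\rm op}+\|\nabla\Theta\|_{\rm op}\le C,\qquad\|\partial_i\Theta\|_{\rm op}\le C\sum_{j=0}^2\|\partial_i\nabla^jG\|_{\rm op}.\tag{18}$$
Put $\Xi=\nabla^5V+\Theta$.

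*Step 2: the fifth Hermite coefficient of $F$.* For $P$ as in Lemma 3, apply Lemma 1 to its coefficients with $r=h^{1/4}$ and $K$ large. With (7), this gives $\|DP\|_2\le Ch^{-1/4}(1+\|P\|_2)$. Hence, by (16),
$$\|D^j\nabla_x^k\ell\|_2=o(h^{-(j+k)/2}),\qquad j\ge1,\quad3\le k\le5.$$
Since $(D-\nabla_x)^3\ell=0$, the following identities hold after symmetrization:
$$6\nabla_x^5\ell=(D^5+15D\nabla_x^4-10D^2\nabla_x^3)\ell,\qquad\nabla_x^6\ell=(3D\nabla_x^5-3D^2\nabla_x^4+D^3\nabla_x^3)\ell.$$
The second gives $\|\nabla_x^6\ell\|_2=o(h^{-3})$, and therefore $\|\nabla_y\nabla_x^5\ell\|_2=o(h^{-3})$. By the Gaussian Poincaré inequality, $\nabla_x^5\ell$ is within $o(\sqrt d)$ in $L^2$ of its mean given $X$. The first identity and (9) then give
$$\big\|\nabla_x^5\ell+\tfrac16\Xi(X)\big\|_2=o(\sqrt d).$$

Now use (8) and the symmetry of $\nu$. Since $\Xi$ is Lipschitz and $|Y-X|=o_\nu(\sqrt d)$,
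$$\nabla_y^5R=-\tfrac16\Xi(X)+o_\nu(\sqrt d),\qquad|\nabla^6F(\zeta)|=o_\nu(1).$$
For good $X$, Lemma 4 gives $\operatorname{Var}_\zeta|\nabla^6F|\le Ch^5$. This proves the first relation below, and the Gaussian Poincaré inequality then proves the second:
$$\|\nabla^6F\|_\zeta=o_\nu(1),\qquad\mathrm E_\zeta\nabla_y^5R=-\tfrac16\Xi(X)+o_\nu(\sqrt d).\tag{19}$$

Moreover, $\nu(|R|>M)\le2e^{-M}$. By Lemma 4, $\nu(|R|\le M,\ X\text{ good},\ s>M')\le Ce^M/M'$. Thus $F(\zeta)$ and $s$ are both $O_\nu(1)$. As $\operatorname{Var}_\zeta F\le s^2$,
$$\|F\|_\zeta=O_\nu(1).\tag{20}$$

*Step 3: the preconditioner cannot cancel $\phi^{(5)}$.* Let $\chi$ be bounded with $\mathrm E\chi(X_1)=0$. Let $Q_i$ satisfy $|Q_i|+|\nabla Q_i|\le C$, with $\partial_iQ_i\to0$ in probability for a uniform $i$. We claim that
$$\frac1d\sum_i\chi(X_i)Q_i(X)\to0\quad\text{in probability}.\tag{21}$$
By approximation in $L^1(e^{-\phi})$, we may take $\chi$ smooth, centred and compactly supported. Then $\chi=\phi'\vartheta-\vartheta'$ for a smooth compactly supported $\vartheta$. Applying (6) to $v_i=\vartheta(x_i)Q_i$ shows that
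$$\sum_i\chi(X_i)Q_i-\sum_i\vartheta(X_i)\,\partial_iQ_i=O(\sqrt d)\quad\text{in }L^2.$$
This proves (21).

Let $\psi=\phi^{(5)}-\mathrm E\phi^{(5)}$ and $\omega=d^{-1}\sum_iA_{ii}^5$. Define
$$\mathcal T=d^{-1/2}\sum_i\psi(X_i)\,(A^{1/2}e_i)^{\otimes5},\qquad T=\langle\mathcal T,\mathrm{He}_5(\zeta)\rangle.$$
Then $|\mathcal T|\le C$ and $\|\mathcal T\|_{\rm op}\le Cd^{-1/2}$. By (5), (13) and (18), the claim (21) applies with $Q_i$ equal to any of
$$A_{ii}^5,\qquad\sum_{j\ne i}\psi(x_j)A_{ij}^5,\qquad\sum_{j\ne i}\phi^{(5)}(x_j)A_{ij}^5,\qquad\Theta[(Ae_i)^{\otimes5}].$$
Take $\chi=\psi^2-\kappa$ or $\chi=\psi\phi^{(5)}-\kappa$ for the first choice, and $\chi=\psi$ for the others. With (19) and Gaussian integration by parts, we obtain
$$\begin{aligned}
\mathrm E_\zeta T^2&=\frac{120}d\sum_{i,j}\psi(X_i)\psi(X_j)A_{ij}^5=120\kappa\omega+o_\nu(1),\\
\mathrm E_\zeta[TF]&=-\frac{h^{5/2}}{6\sqrt d}\sum_i\psi(X_i)\,\Xi[(Ae_i)^{\otimes5}]+o_\nu(1)=-\frac{\sqrt{dh^5}}6\,\kappa\omega+o_\nu(1).
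\end{aligned}\tag{22}$$
So the projection of $F$ onto $T$ has variance $\sigma(X)^2+o_\nu(1)$, where
$$\sigma(x)^2=\frac{\kappa\,\lambda(x)^5}{4320},\qquad\lambda(x)=h\,\{d\,\omega(x)\}^{1/5}.$$

*Step 4: this projection acts as independent Gaussian noise.* Let $a(x)$ be the acceptance probability at $x$, so that the first marginal of $\nu$ is $a\pi$. Given $\varepsilon>0$, choose sets $E_d$ with $\limsup_d\int_{E_d^c}a\,d\pi\le\varepsilon$ on which (19), (20) and (22) hold uniformly. Take any sequence $x_d\in E_d$. By (19),
$$F=\theta T+Q+o(1)\quad\text{in }L^2(\zeta),$$
where $Q$ is a polynomial of degree at most five, bounded in $L^2$ and orthogonal to $T$.

We follow the method of Nualart and Ortiz-Latorre (2008); see also Nourdin and Rosiński (2014). Let $P$ be any polynomial of degree at most five that is bounded in $L^2$. The product formula for Hermite polynomials expresses $\nabla T\cdot\nabla P$ through contractions of $\mathcal T$ with the Hermite coefficients of $P$. By (5), every contraction other than the full one is $O(d^{-1/2})$. Hence $\nabla T\cdot\nabla P=5\,\mathrm E_\zeta[TP]+o(1)$ in $L^2$. Since $\zeta\cdot\nabla T-\Delta T=5T$, integration by parts gives, locally uniformly in $(u,v)$,
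$$\frac{\partial}{\partial u}\mathrm E_\zeta e^{\mathrm i(uT+vQ)}=-u\,\mathrm E_\zeta T^2\;\mathrm E_\zeta e^{\mathrm i(uT+vQ)}+o(1).$$

Along subsequences, $F$ therefore converges in law to $\sigma N+Q_\infty$. Here $\sigma=\lim\sigma(x_d)$, and $N$ is standard normal and independent of $Q_\infty$. Splitting at $N=\sigma/2$ gives
$$\lim a(x_d)=\mathrm E\min\{1,e^{\sigma N+Q_\infty}\}\le\Phi(-\sigma/2)\big(1+\mathrm Ee^{\sigma N+Q_\infty}\big).$$
By Fatou's lemma it follows that, uniformly on $E_d$,
$$a(x)\le\Phi(-\sigma(x)/2)\,\big\{1+\mathrm E(e^R|X=x)\big\}+o(1).$$

Finally, (17) gives $|Y-X|^2/(hd)-\operatorname{tr}A_X/d\to0$ in $L^1$, and Jensen's inequality gives $\operatorname{tr}A/d\le\omega^{1/5}$. Hence
$$d^{1/5}J\le\mathrm E[\lambda(X)a(X)]+o(1).$$
The function $\lambda$ is bounded. By the definition of $c_*$, we have $\lambda\,\Phi(-\sigma/2)\le\frac12c_*\kappa^{-1/5}$ pointwise. Since $\mathrm Ee^R=1$,
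$$\limsup_d\,d^{1/5}J\le c_*\kappa^{-1/5}+C\varepsilon.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
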